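# EXISTENCE OF OPTIMAL CONTROLS FOR A TWO-EQUATION MODEL OF RADIOTHERAPY: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernández-Cara, Límaco and Prouvée stated that, in a two-compartment Fisher–Kolmogorov model of glioma, some admissible choice of $n$ irradiation times and space-dependent doses maximizes the first time at which the tumor mass reaches a level $M_*\in(0,|\Omega|)$. We show by an example that this is false as printed. We give a short proof that it is true when "reaches" is replaced by "exceeds". The proof uses only basic properties of the heat semigroup and Jensen's inequality, and it allows the irradiation times to coincide. It assumes that the $\alpha/\beta$ ratio of healthy tissue is at most that of the tumor, as is the case in the original setting. We also give additional conditions under which the printed statement holds.

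*Mathematics Subject Classification.* Primary: 49J20, 35K57; Secondary: 92C50.

*Key words and phrases.* Fisher–Kolmogorov model, impulse control, exit time, radiotherapy.

## 1. Introduction

An irradiated glioma contains cells that still proliferate and cells that are lethally damaged but have not yet died. Following Galochkina, Bratus and Pérez-García [6], we describe their densities $u$ and $v$, between irradiations, by

$$
\begin{cases}
u_t=D\Delta u+\rho(1-u-v)u & \text{in }\Omega,\\
v_t=D\Delta v-\dfrac{\rho}{k}(1-u-v)v & \text{in }\Omega,\\
\partial_\eta u=\partial_\eta v=0 & \text{on }\partial\Omega .
\end{cases}\tag{1}
$$

Here $\Omega\subset\mathbb R^N$ is bounded, open and connected, and $D,\rho,k>0$. The initial state is $(c_0,0)$, with $0\le c_0\le1$ and $c_0\not\equiv0$.

A dose $d=d(x)$ leaves the fraction $S(d)=e^{-\alpha_td-\beta_td^2}$ of $u$ in place and transfers the rest to $v$. It causes the damage $\alpha_hd+\beta_hd^2$ to healthy tissue. The four coefficients are positive, and we assume throughout that

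$$
\alpha_h/\beta_h\le\alpha_t/\beta_t .\tag{2}
$$

In the setting of Fernández-Cara, Límaco and Prouvée [4], these ratios are about $2$ and $10$.

Let $M(t)=\int_\Omega(u+v)(x,t)\,dx$ and fix $0<M_*<|\Omega|$. There are two natural definitions of the survival time:

$$
T_{\ge}=\inf\{t\ge0:M(t)\ge M_*\},\qquad T_{>}=\inf\{t\ge0:M(t)>M_*\}.\tag{3}
$$

The main result of [4], its Theorem 4.1, asserts that some admissible treatment maximizes $T_\ge$. A related problem with one type of cell was treated in [5].

**That assertion is false in the generality stated, so we prove a corrected one.** The correction changes only the inequality in the definition of the survival time. Our results are as follows.

- Some admissible treatment maximizes $T_>$ (Theorem 4.1). The admissible class is the whole class considered in [4].
- That treatment also maximizes $T_\ge$ if its mass does not touch $M_*$ before time $T_>$. This is automatic if $(k+1)S(d_*)^n>1$, where $n$ is the number of doses and $d_*$ is the maximal dose (Corollary 4.2).
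- There are data, with $N=n=1$, constant $c_0$ and large $D$, for which $T_\ge$ has no maximum (Theorem 5.1).

The distinction in (3) is classical: the hitting time of a closed set is lower semicontinuous, while the exit time is upper semicontinuous [1, Lemma 2.2.2]. The mechanism of our example is close to an observation of Pérez-García [8] for a scalar logistic model. There, it pays to space the doses until the tumor just touches the critical level, and the benefit drops sharply beyond that point.

As in [4], we use the direct method after a change of the dose variable. Our proof needs no strong maximum principle, no $H^2$ estimates and no study of the limit of the solution as $t\to\infty$. A four-line estimate bounds the survival time, and Jensen's inequality handles the weak limit of the doses. No result of [4] is used.

We write $\|\cdot\|$ for the norm of $L^2=L^2(\Omega)$, for both scalar and vector functions. The symbol $\rightharpoonup$ denotes weak convergence in $L^2$, and $\bar f$ is the mean of $f$. Pointwise relations hold almost everywhere.

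Section 2 formulates the problem and Section 3 constructs the states. Existence is proved in Section 4. Section 5 contains the counterexample, and Section 6 some comments.

## 2. The optimal control problem

Fix $n\ge1$ and $\bar T,d_*,E_*>0$. As in [4], a control $(t_1,\dots,t_n;d_1,\dots,d_n)$, with $d_j\in L^2$, is admissible if

$$
0\le t_1\le\dots\le t_n\le\bar T,\qquad 0\le d_j\le d_*,\qquad \sum_{j=1}^n(\alpha_hd_j+\beta_hd_j^2)\le E_* .
$$

The authors of [4] replace $d_j$ by $S(d_j)$. We use instead

$$
s_j=-\log S(d_j)=\alpha_td_j+\beta_td_j^2,\qquad s_*=-\log S(d_*).
$$

Then $d_j=\delta(s_j)$ with $\delta$ increasing and concave. The damage caused by a dose is the increasing function

$$
g(s)=\alpha_h\delta(s)+\beta_h\delta(s)^2=\frac{\beta_h}{\beta_t}\,s-\beta_h\Big(\frac{\alpha_t}{\beta_t}-\frac{\alpha_h}{\beta_h}\Big)\delta(s),
$$

which is convex by (2). The admissible set becomes

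$$
U_{ad}=\Big\{w=(t_1,\dots,t_n;s_1,\dots,s_n):\ 0\le t_1\le\dots\le t_n\le\bar T,\ \ 0\le s_j\le s_*,\ \ \sum_j g(s_j)\le E_*\Big\}.
$$

It is nonempty, bounded, closed and convex in $\mathbb R^n\times(L^2)^n$, hence weakly sequentially compact. Moreover, a control remains admissible if each $s_j$ is multiplied by a measurable function with values in $[0,1]$.

Let $\Sigma=\{(u,v)\in\mathbb R^2:u,v\ge0,\ u+v\le1\}$, and let $X$ be the closed convex subset of $(L^2)^2$ formed by the $\Sigma$-valued functions. Denote by $\Phi_t:X\to X$ the flow of (1), constructed in Lemma 3.2. An irradiation acts on $X$ by

$$
R_s(u,v)=\big(e^{-s}u,\ v+(1-e^{-s})u\big),\qquad\text{and}\qquad R_sR_{s'}=R_{s+s'} .
$$

Set $t_0=0$, $t_{n+1}=\infty$ and $y_0^+=(c_0,0)$. The state $y=(u,v)$ associated with $w$ is given by

$$
y_j^-=\Phi_{t_j-t_{j-1}}y_{j-1}^+,\qquad y_j^+=R_{s_j}y_j^-\qquad(1\le j\le n),\tag{4}
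$$

and $y(t)=\Phi_{t-t_j}y_j^+$ for $t_j\le t<t_{j+1}$, $0\le j\le n$.

Since $R_s$ preserves $u+v$, the mass $M$ is continuous. Thus the payoff in [4, (13)], which is written with $M(t^-)$, is exactly $T_\ge$.

## 3. Well-posedness of the state equations

Let $P_t$ be the Neumann heat semigroup, associated with the form $D\int_\Omega\nabla f\cdot\nabla h$ on $H^1(\Omega)$. It acts componentwise on vector functions. We use the following textbook facts [3, 7].

- $P_t$ is a strongly continuous semigroup of self-adjoint contractions of $L^2$. It preserves positivity, and $P_t1=1$.
- For $t>0$, $P_t$ is bounded from $L^2$ to $H^1$. Also $P_tf\to\bar f$ in $L^2$ as $t\to\infty$. Both facts follow from the spectral theorem, as $\Omega$ is connected.
- For data and source in $L^2$, Duhamel's formula gives the unique weak solution of the linear Neumann problem. This solution belongs to $L^2(0,T;H^1)$ and satisfies the energy identity.

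By the first item, $P_t$ preserves $X$ and integrals over $\Omega$. It also satisfies Jensen's inequality, $\log P_tf\ge P_t\log f$, when $f$ lies between two positive constants.

**Lemma 3.1.** *Let $f_m\rightharpoonup f$, with $f_m$ bounded in $L^\infty$, and let $0\le r_m\to r$. Then $P_{r_m}f_m\rightharpoonup P_rf$. The convergence is strong if $r>0$.*

*Proof.* For $\phi\in L^2$, we have $(P_{r_m}f_m,\phi)=(f_m,P_{r_m}\phi)\to(f,P_r\phi)$. If $r>0$, the sequence $P_{r_m}f_m$ is eventually bounded in $H^1\cap L^\infty$. It is then relatively compact in $L^2$, by Rellich's theorem on balls contained in $\Omega$ and dominated convergence. ∎

Put $F(u,v)=\rho(1-u-v)(u,-v/k)$, and let $L$ be a Lipschitz constant of $F$ on $\Sigma$. The weak solutions of (1) with values in $X$ are the solutions in $C([0,\infty);X)$ of

$$
y(t)=P_ty(0)+\int_0^tP_{t-r}F(y(r))\,dr .\tag{5}
$$

The invariance of $\Sigma$ in the next lemma is an instance of a classical principle [9]. We include the short proof.

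**Lemma 3.2.** *For each $y(0)\in X$, equation (5) has exactly one solution $y(t)=\Phi_ty(0)$ in $C([0,\infty);X)$. Its first component satisfies*

$$
u(t)\ge P_tu(0).\tag{6}
$$

*If $\xi_m\in X$, $\xi_m\rightharpoonup\xi$ and $0\le r_m\to r$, then $\Phi_{r_m}\xi_m\rightharpoonup\Phi_r\xi$. The convergence is strong if $r>0$.*

*Proof.* Let $\lambda=\rho\max(1,1/k)$ and $G(y)=y+F(y)/\lambda$. On $\Sigma$, the map $G$ multiplies $u$, $v$ and $z=1-u-v$ by the nonnegative factors

$$
1+\rho z/\lambda,\qquad 1-\rho z/(k\lambda),\qquad 1-\rho(u-v/k)/\lambda .
$$

So $G(\Sigma)\subset\Sigma$. Adding $\lambda y$ to both sides of (1) turns (5) into

$$
y(t)=e^{-\lambda t}P_ty(0)+\int_0^t\lambda e^{-\lambda(t-r)}P_{t-r}G(y(r))\,dr .
$$

The right-hand side is an average of elements of $X$. It defines a contraction of $C([0,T];X)$ when $(\lambda+L)T<1$, and iteration gives global existence and uniqueness. Inequality (6) holds because the first component of $F$ is nonnegative.

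Next, write $\Phi_t\xi_m-\Phi_t\xi=P_t(\xi_m-\xi)+Q_m(t)$. By (5) and Gronwall's lemma,

$$
\|Q_m(t)\|\le Le^{Lt}\int_0^t\|P_\tau(\xi_m-\xi)\|\,d\tau .
$$

This tends to zero locally uniformly in $t$, by Lemma 3.1 and dominated convergence. Take $t=r_m$ and apply Lemma 3.1 once more, noting that $\Phi_{r_m}\xi\to\Phi_r\xi$. ∎

**Lemma 3.3.** *The survival time $T_>$ is bounded on $U_{ad}$.*

*Proof.* By (4) and (6), $u(t)\ge e^{-ns_*}P_tc_0$. For $t>\bar T$, therefore,

$$
\frac{d}{dt}\int_\Omega u=\rho\int_\Omega(1-u-v)u\ \ge\ \rho e^{-ns_*}\Big[\bar c_0\big(|\Omega|-M(t)\big)-\|P_tc_0-\bar c_0\|_{L^1}\Big].
$$

After a time independent of the control, the bracket is at least $\frac12\bar c_0(|\Omega|-M_*)>0$ whenever $M(t)\le M_*$. Since $0\le\int_\Omega u\le|\Omega|$, the inequality $M\le M_*$ cannot persist beyond a fixed time. ∎

## 4. The existence of a solution to the control problem

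**Theorem 4.1.** *Assume (2) and $0<M_*<|\Omega|$. Then $T_>$ attains a finite maximum on $U_{ad}$.*

*Proof.* Let $T^{\rm opt}=\sup_{U_{ad}}T_>$, which is finite by Lemma 3.3. Take a maximizing sequence $w_m$, with states $y_m$ and masses $M_m$. Along a subsequence,

$$
t_{j,m}\to t_j,\qquad s_{j,m}\rightharpoonup s_j,\qquad y_{j,m}^\pm\rightharpoonup y_j^\pm=(u_j^\pm,v_j^\pm)\in X,
$$

and $(t_1,\dots,t_n;s_1,\dots,s_n)\in U_{ad}$. By Lemma 3.2,

$$
y_j^-=\Phi_{t_j-t_{j-1}}y_{j-1}^+\qquad(1\le j\le n).\tag{7}
$$

The second relation in (4) may fail in the limit. We will restore it by lowering the doses.

*Step 1: the limit jumps are not too large.* Split $\{1,\dots,n\}$ into maximal blocks of indices with the same $t_j$. Let $B=\{i,\dots,l\}$ be a block, and set $s_B=\sum_{j\in B}s_j$. We claim that

$$
u_l^++v_l^+=u_i^-+v_i^-,\qquad e^{-s_B}u_i^-\le u_l^+\le u_i^- .\tag{8}
$$

Each irradiation preserves $u+v$ and does not increase $u$, and these linear relations pass to weak limits. Also, $y_{j+1}^-=y_j^+$ for $i\le j<l$, by (7). This proves all of (8) except the lower bound.

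For the lower bound, fix $\varepsilon>0$. An irradiation lowers $\log(u+\varepsilon)$ by at most $s_{j,m}$. Between irradiations, (6) and Jensen's inequality give

$$
\log\big(u(t+r)+\varepsilon\big)\ge P_r\log\big(u(t)+\varepsilon\big).
$$

Applying these two facts alternately along the block, we get

$$
\log(u_{l,m}^++\varepsilon)\ \ge\ h_m:=P_{t_{l,m}-t_{i,m}}\log(u_{i,m}^-+\varepsilon)-\sum_{j\in B}P_{t_{l,m}-t_{j,m}}s_{j,m}.
$$

Now $u_{i,m}^-\to u_i^-$ strongly. If $i>1$, this follows from Lemma 3.2, because $t_i>t_{i-1}$. If $i=1$, it holds because the initial state is fixed. Hence, by Lemma 3.1,

$$
h_m\rightharpoonup h:=\log(u_i^-+\varepsilon)-s_B .
$$

By convexity, $u_{l,m}^++\varepsilon\ge e^{h_m}\ge e^h(1+h_m-h)$. In the weak limit, $u_l^++\varepsilon\ge e^h=e^{-s_B}(u_i^-+\varepsilon)$. Letting $\varepsilon\to0$ proves (8).

*Step 2: the optimal control.* Define $\theta_B=s_B^{-1}\log(u_i^-/u_l^+)$ where $s_Bu_i^->0$, and $\theta_B=0$ elsewhere. By (8),

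$$
0\le\theta_B\le1,\qquad y_l^+=R_{\theta_Bs_B}\,y_i^- .
$$

Let $\hat w$ have the times $t_j$ and the doses $\hat s_j=\theta_Bs_j$ for $j\in B$. This control is admissible, and its irradiations in the block $B$ compose to $R_{\theta_Bs_B}$. By (7) and induction on the blocks, its state is

$$
\hat y(t)=\Phi_{t-t_l}y_l^+\qquad\text{on each nonempty interval }(t_l,t_{l+1}),\quad 0\le l\le n.
$$

For $t$ in such an interval and $m$ large, Lemma 3.2 gives

$$
y_m(t)=\Phi_{t-t_{l,m}}y_{l,m}^+\to\hat y(t).
$$

If moreover $t<T^{\rm opt}$, then $M_m(t)\le M_*$ for large $m$. So the mass of $\hat y$ is at most $M_*$ on $[0,T^{\rm opt})$, except possibly at finitely many points. By continuity there are no exceptions. Thus $T_>(\hat w)\ge T^{\rm opt}$. ∎

We now record what follows for the payoff $T_\ge$ of [4]. For $0<\eta<|\Omega|$, let $T_>^\eta$ be the time $T_>$ with $M_*$ replaced by $\eta$. The function $V(\eta)=\max_{U_{ad}}T_>^\eta$ is nondecreasing.

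**Corollary 4.2.** *Under the assumptions of Theorem 4.1, the following hold.*

1. *We have $\sup_{U_{ad}}T_\ge=V(M_*^-)<\infty$. Hence $\sup T_\ge=\max T_>$ for all but countably many $M_*$.*
2. *A maximizer of $T_>$ whose mass satisfies $M<M_*$ on $[0,T_>)$ also maximizes $T_\ge$. If $V(M_*^-)=V(M_*)$, there are no other maximizers of $T_\ge$.*
3. *If $(k+1)S(d_*)^n>1$, then $T_\ge=T_>$ on $U_{ad}$. In particular, $T_\ge$ attains its maximum.*

*Proof.* 1. If $\eta<M_*$, then $T_>^\eta\le T_\ge$. If $t<T_\ge$, then $\max_{[0,t]}M<M_*$, so $T_>^\eta\ge t$ for $\eta$ close to $M_*$. Thus $T_\ge=\sup_{\eta<M_*}T_>^\eta$. Take the supremum over the controls, and recall that a monotone function has at most countably many jumps.

2. We always have $T_\ge\le T_>$, with equality exactly when $M<M_*$ on $[0,T_>)$. Both assertions follow from this and item 1.

3. For $0\le\theta\le1$, the source term in the equation for $(1-\theta)u-\theta v$ is nonnegative. So the flow preserves the inequality $u\ge\theta(u+v)$, while an irradiation at worst replaces $\theta$ by $S(d_*)\theta$. Starting from $\theta=1$, we get $u\ge S(d_*)^n(u+v)$ at all times. With $\kappa=((k+1)S(d_*)^n-1)/k>0$, it follows that, between irradiations,

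$$
M'=\rho\int_\Omega(1-u-v)(u-v/k)\ \ge\ \rho\kappa\int_\Omega(1-u-v)(u+v)\ \ge\ 0 .
$$

Suppose that $M\equiv M_*$ on an interval. For almost every $t$ in it, $(u+v)(t)$ is then an $H^1$ function with values in $\{0,1\}$, hence constant. This contradicts $0<M_*<|\Omega|$. So $M$ is nondecreasing and takes the value $M_*$ at most once, which gives $T_\ge=T_>$. ∎

## 5. A counterexample: problem with a single dose

This section is not needed for the existence proof. It shows that the correction is necessary. We take

$$
\Omega=(0,1),\quad n=1,\quad \rho=k=1,\quad M_*=\tfrac12,\quad S(d_*)=\sigma_*:=\tfrac1{10},\quad E_*\ge\alpha_hd_*+\beta_hd_*^2 .\tag{9}
$$

These choices are compatible with $\alpha_t/\beta_t=10$ and $\alpha_h/\beta_h=2$.

**Theorem 5.1.** *For the data (9), there exist $c\in(0,\frac12)$ and $D_0>0$ with the following property. If $c_0\equiv c$, $D\ge D_0$ and $\bar T\ge T_0:=\log\frac{1-c}{c}$, then $T_\ge$ does not attain its supremum on $U_{ad}$.*

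*Proof.* Without treatment, $u$ solves the logistic equation and reaches $\frac12$ at time $T_0$. We move the origin of time to this instant. A control whose dose is given at a time $\ge0$ then has $T_\ge=0$. Any other control is described by

- the density $a\in[c,\frac12)$ at the moment of irradiation, which is $\tau(a)=\log\frac a{1-a}$;
- the survival fraction $\sigma(x)\in[\sigma_*,1]$.

Just after the dose, $y=(a\sigma,a(1-\sigma))$.

*Step 1: constant doses.* Let $\sigma$ be constant, and allow also $a=\frac12$. The state solves $y'=F(y)$. The product $uv$ is conserved, with value $p=a^2\sigma(1-\sigma)$. Consequently,

$$
u'=u-u^2-p,\qquad M=u+p/u,\qquad M'=(1-M)(u-v).
$$

Here $M<1$, the function $u$ increases, and $v$ does not.

Suppose that $\sigma<\frac12$. The mass is a convex function of $u$. It equals $a$ at $u=a\sigma$, and it equals $\frac12$ at $u=b(p):=\frac14+\sqrt{\frac1{16}-p}$. Therefore

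$$
u/2\le u-u^2-p\le u\qquad\text{on }[a\sigma,b(p)].\tag{10}
$$

The value $b(p)$ is reached at the time

$$
H(a,\sigma)=\tau(a)+\int_{a\sigma}^{b(p)}\frac{du}{u-u^2-p}.
$$

From that time on, $u>v$ and $M'>0$. If $a<\frac12$, then $T_\ge=H(a,\sigma)$.

The denominator equals $a\sigma(1-a)$ at the lower limit and $b/2$ at the upper limit. Differentiation gives

$$
\partial_aH=2a\sigma(1-\sigma)\Lambda,\qquad \partial_\sigma H=-\frac1{\sigma(1-a)}+a^2(1-2\sigma)\Lambda,
$$

where

$$
\Lambda=\frac{2b'(p)}{b(p)}+\int_{a\sigma}^{b(p)}\frac{du}{(u-u^2-p)^2}.
$$

At $a=\frac12$ we have $b=(1-\sigma)/2$, and the first term of $\Lambda$ is $-8/[(1-\sigma)(1-2\sigma)]$. By (10), $\Lambda<8/\sigma$. For $\sigma=\sigma_*$, (10) also gives

$$
\Lambda\ge-\frac{100}9+\int_{1/20}^{9/20}\frac{du}{u^2}=\frac{60}9 .
$$

Hence

$$
\partial_\sigma H(\tfrac12,\sigma)<-4\quad\text{for }\sigma_*\le\sigma<\tfrac12,\qquad \partial_aH(\tfrac12,\sigma_*)>0.\tag{11}
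$$

Set $T^\sharp=H(\frac12,\sigma_*)>0$, and let $\mu(a,\sigma)$ be the mass at time $T^\sharp$. This is a smooth function on $(0,\frac12]\times[\sigma_*,1]$, with two properties.

- At $(\frac12,\sigma_*)$ we have $\mu=\frac12$ and $\partial_a\mu<0<\partial_\sigma\mu$. Indeed, differentiating the identity $M(H(a,\sigma))=\frac12$ gives $\nabla\mu=-M'(T^\sharp)\nabla H$ at this point, and (11) applies.
- We have $\mu(\frac12,\sigma)>\frac12$ for $\sigma_*<\sigma\le1$. If $\sigma<\frac12$, this holds because $H(\frac12,\sigma)<T^\sharp$, by (11). If $\sigma\ge\frac12$, it holds because $M'>0$ for all $t>0$.

Using the first property for $\sigma$ near $\sigma_*$, and the second together with compactness for the other $\sigma$, we find $c\in(0,\frac12)$ and $\gamma>0$ such that

$$
\mu(a,\sigma)\ge\tfrac12+\gamma\big(\tfrac12-a\big)+\gamma(\sigma-\sigma_*)\qquad\text{on }[c,\tfrac12]\times[\sigma_*,1].\tag{12}
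$$

This fixes $c$. Note that $c$, $\gamma$ and $T^\sharp$ do not depend on $D$.

*Step 2: variable doses.* We compare the state with its spatial mean $\bar y$, by the large-diffusion estimate of Conway, Hoff and Smoller [2]. Assume that $\pi^2D>L$. After the dose, the energy identity and Poincaré's inequality give

$$
\tfrac12\tfrac d{dt}\|y-\bar y\|^2+\pi^2D\|y-\bar y\|^2\le\big(F(y)-F(\bar y),\,y-\bar y\big)\le L\|y-\bar y\|^2 .
$$

Just after the dose,

$$
\|y-\bar y\|^2=2a^2\|\sigma-\bar\sigma\|^2\le\|\sigma-\sigma_*\|^2\le\bar\sigma-\sigma_* ,
$$

since $0\le\sigma-\sigma_*\le1$. Therefore

$$
\int_{\tau(a)}^\infty\|y-\bar y\|^2\,dt\le\frac{\bar\sigma-\sigma_*}{2(\pi^2D-L)} .
$$

As $F$ is quadratic and $y-\bar y$ has mean zero,

$$
|\bar y'-F(\bar y)|=\Big|\int_\Omega\big(F(y)-F(\bar y)\big)\Big|\le C\|y-\bar y\|^2 .
$$

Moreover, $\bar y$ starts from $(a\bar\sigma,a(1-\bar\sigma))$. We apply Gronwall's lemma on $[\tau(a),T^\sharp]$, an interval of length at most $T_0+T^\sharp$. This yields

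$$
|M(T^\sharp)-\mu(a,\bar\sigma)|\le\frac{C'(\bar\sigma-\sigma_*)}{\pi^2D-L},\tag{13}
$$

with $C'$ independent of $D$ and of the control.

*Step 3: conclusion.* Choose $D_0$ with $\pi^2D_0>L+C'/\gamma$. For $D\ge D_0$, inequalities (12) and (13) show that every control with $a<\frac12$ satisfies

$$
M(T^\sharp)\ge\tfrac12+\gamma(\tfrac12-a)>\tfrac12 ,
$$

and so $T_\ge<T^\sharp$. The remaining controls have $T_\ge=0<T^\sharp$.

On the other hand, for $\sigma\equiv\sigma_*$ and $a\uparrow\frac12$, we have $T_\ge=H(a,\sigma_*)\to T^\sharp$. The supremum is thus $T^\sharp$, and it is not attained. ∎

The maximizing controls above converge to the full dose given at the instant when the mass touches $M_*$. With the shifted origin of time, this limit control has $T_>=T^\sharp$ but $T_\ge=0$.

## 6. Some additional comments

- **The step that fails in [4].** The argument there aims to show that the sets $\{w:M(T)\ge M_*\}$ are weakly closed. Let $\chi_T$ be $0$ on this set and $+\infty$ outside it. The argument then uses the identity $-T_\ge=\sup_T(-T+\chi_T)$. The correct identity has $-\chi_T$ in place of $\chi_T$, and it does not give the upper semicontinuity of $T_\ge$.

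- **The role of $\theta_B$.** When times coincide, the state is not a weakly continuous function of the survival fractions. Let two simultaneous fractions alternate between $(\sigma,1)$ and $(1,\sigma)$ on finer and finer strips of equal width, with $0<\sigma<1$. Their product is always $\sigma$, but the product of their weak limits is $(1+\sigma)^2/4$. Our proof needs only the bounds (8), and not such continuity.

- **The role of (2).** This assumption is used only to make $U_{ad}$ convex. We make no claim about existence when it fails.
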